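\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE \bf The Average Complexity of Successive Convexification\\ in Continuous Time Is Logarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the number of convex subproblems that successive convexification needs to reach an $\eps$-stationary point of a continuous-time non-convex optimal control problem. The known general bound is $O(\eps^{-2})$. We prove that the expected number is $O(\log(1/\eps))$, even if the worst initial guess is picked after the data are drawn, and that convergence is almost surely linear. No second order condition, constraint qualification or arc structure is assumed. Two sources of randomness are treated. For control-affine problems with a strongly convex control cost, it is enough that the initial state be random. For problems with general convex state and control constraints, including minimum-fuel problems, it is enough that the cost contain white noise of any intensity $\sigma>0$. In the second case the constant is explicit, is independent of discretization, and grows like $\exp(O(\sigma^{-2/3}))$. An example shows that neither the logarithm nor the exponent $2/3$ can be improved. The main tool is a quantitative Sard theorem for non-smooth functionals on infinite dimensional sets of trajectories.
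\end{abstract}

\section{INTRODUCTION}

The subject of this paper is the computational effort of the Successive Convexification (\texttt{SCvx}) algorithm of Mao, Szmuk and A\c{c}\i kme\c{s}e~\cite{msa}. The algorithm solves an optimal control problem with nonlinear dynamics through a sequence of convex subproblems, and is used in powered descent guidance and motion planning~\cite{tutorial}. It was motivated by two drawbacks of general nonlinear programming: sensitivity to the initial guess, and the lack of bounds on the effort. Its analysis was set in continuous time so as not to depend on a mesh, but gave no such bound.

Later results are of three kinds. First, limit points of related methods satisfy the maximum principle for control-affine systems~\cite{blp}, with no rate. Second, methods of this type reach $\eps$-stationarity in $O(\eps^{-2})$ steps~\cite{cgt,dp}, a theory that is applied to trajectory optimization in~\cite{ctscvx}. In high dimension this is the worst-case order for first order methods~\cite{carmon}. Third, fast local rates hold under hypotheses on the unknown solution, such as an error bound~\cite{dl}, or coercivity and regularity of the active constraints~\cite{alt}. A superlinear rate for \texttt{SCvx} was stated in~\cite{msxa}. The corrected result~\cite{luo} is finite dimensional and requires as many active inequalities as control variables, and its authors ask for rates under weaker hypotheses.

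We ask what happens on a \emph{typical} problem, in the spirit of smoothed analysis~\cite{st}. That approach has given logarithmic bounds for zero-sum games~\cite{as}; see~\cite{cc} for continuous optimization. Generic non-degeneracy is known for finite dimensional semi-algebraic problems~\cite{dil} and, through Sard's theorem, for smooth Hamiltonians~\cite{cs}. Two obstacles remain. Generic non-degeneracy does not bound the expected effort, since the iterates can linger near points that are only approximately stationary. Moreover, covering arguments in $\R^d$ lose a factor exponential in $d$, and so give nothing as the mesh is refined.

The basic idea is to count \emph{near-critical values}, a notion due to Yomdin~\cite{yomdin}. Every accepted step lowers the cost, so a slow run produces many well separated near-critical values. We show that their expected number is bounded uniformly over all scales. When the initial state is random, this follows from a shooting map. State constraints and singular arcs destroy that map. In their presence we compare the near-critical set with the set of all trajectories through a Gaussian integral, the Wills functional~\cite{vitale,mourtada}, and the comparison loses no dimensional factor.

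The contributions, which we believe to be new, are: 1) an $O(\log(1/\eps))$ expected bound and linear convergence for \emph{unperturbed} problems with a random initial state (Theorem~\ref{thm:init}); 2) an explicit $O(\log(1/\eps))$ expected bound in continuous time under general convex constraints (Theorem~\ref{thm:main}); 3) in the same generality, almost sure finiteness and non-degeneracy of the stationary set, with linear convergence of the whole sequence (Theorem~\ref{thm:linear}); 4) a matching lower bound (Theorem~\ref{thm:lower}).

\section{SUCCESSIVE CONVEXIFICATION}

\subsection{Problem Formulation}
Write $z=(x,u)\in W_{1,\infty}[0,T]^n\times L_\infty[0,T]^m$. We consider the dynamics
\begin{equation}\label{eq:dyn}
\dot x=A(t)x+B(t)u+f(t,y),
\end{equation}
where $y(t)\in\R^q$ is a fixed affine function of $(x(t),u(t))$ that collects the variables entering nonlinearly. Any system has this form with $y=(x,u)$. The symbols $y'$, $y^k$, $\bar y$ always belong to $z'$, $z^k$, $\bar z$. We use $|\cdot|$ and $|\cdot|_1$ for the Euclidean norm and the 1-norm, and $\|\cdot\|$ for the $L_2[0,T]$ norm.

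\begin{problem}[\textbf{NCOCP}]\label{prob:nc}
Minimize $C(z)$ over $z\in\Z$ subject to \eqref{eq:dyn}.
\end{problem}

The set $\Z$ holds the boundary conditions and the state and control constraints. It is nonempty, convex, bounded in $W_{1,\infty}\times L_\infty$ and closed in $W_{1,2}\times L_2$, hence weakly compact in the latter space. The cost $C$ is convex, lower semicontinuous in that space, and bounded on $\Z$. The data $A,B,f,f_y$ are measurable in $t$ and bounded on the values attained in $\Z$. On these values, for some $M>0$,
\[
|f(t,y')-f(t,y)-f_y(t,y)(y'-y)|_1\le\tfrac M2|y'-y|^2 .
\]
Fix $D>0$ with $\|y-y'\|\le D$ on $\Z$. We study two alternative models of a typical problem.

\begin{assumption}[\textbf{Random Initial State}]\label{as:init}
Here $y=(x,u)$, $A=0$, $B=0$ and $f=f_0(t,x)+f_1(t,x)u$. The maps $f_0,f_1$ and their $x$-derivatives are bounded and Lipschitz in $x$, uniformly in $t$. The set $\Z$ is given by $x(0)=x_0$, $u(t)\in U$ and $|\dot x|\le V$, where $U$ is compact and convex and $V\ge\sup|f|$. The cost is
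\[
C(z)=\varphi(x(T))+\int_0^T\ell(u)\,dt,
\]
with $\varphi$ convex and $\mu$-Lipschitz, and $\ell$ continuous and strongly convex. The state $x_0$ has a bounded density with bounded support.
\end{assumption}

A target set can be included through an exact penalty in $\varphi$. Path constraints can be included through an extra state that integrates their squared violation, as in~\cite{ctscvx}.

\begin{assumption}[\textbf{White Noise}]\label{as:noise}
On $\Z$ we have $y(0)=0$, and each component of $y$ is $V$-Lipschitz. The cost is
\[
C(z)=C_0(z)-\sigma\int_0^Ty\cdot d\xi ,
\]
where $C_0$ and all other data are deterministic, $\sigma>0$, and $\xi$ is a standard Brownian motion in $\R^q$.
\end{assumption}

The integral is defined path by path as $\int_0^T(\xi(T)-\xi(t))\cdot\dot y\,dt$. Such a term arises, for instance, in least squares tracking of a reference measured in white noise. The dynamics and the constraints are not perturbed.

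If only states enter nonlinearly, then $y(0)=0$ is a normalization, and a large $V$ excludes no solution of \eqref{eq:dyn} with values in given compact sets. This covers the minimum-fuel problem with drag in~\cite{msa}, with any convex state constraints added. A control that enters nonlinearly must have a rate limit and a given initial value.

\subsection{Algorithm Description}

\subsubsection{Linearization and Virtual Control}
Fix a weight $\lambda>0$. The penalized cost and its convex model at $z$ are
\begin{align*}
J(z)&=C(z)+\lambda\int_0^T|\dot x-Ax-Bu-f(t,y)|_1\,dt,\\
L_z(z')&=C(z')+\lambda\int_0^T|v|_1\,dt,
\end{align*}
where $v=\dot x'-Ax'-Bu'-f(t,y)-f_y(t,y)(y'-y)$ is the \textit{virtual control}. With $\kappa=\lambda M$,
\begin{equation}\label{eq:model}
|J(z')-L_z(z')|\le\tfrac\kappa2\|y'-y\|^2 .
\end{equation}
Applying \eqref{eq:model} and the convexity of $L_z$ at $z=sz_1+(1-s)z_2$ gives
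\[
J(z)\le sJ(z_1)+(1-s)J(z_2)+\tfrac\kappa2s(1-s)\|y_1-y_2\|^2 .
\]
Thus $J+\frac\kappa2\|y\|^2$ is convex. All convex minimization problems below have solutions, by weak compactness.

\subsubsection{Trust Regions}
Each succession solves the following problem.
\begin{problem}[\textbf{COCP}]\label{prob:c}
Minimize $L_{z^k}(z)$ over $z\in\Z$ subject to $\|y-y^k\|\le\varDelta^k$.
\end{problem}

\subsubsection{The \texttt{SCvx} Algorithm}
Algorithm~\ref{alg} uses the update rules of~\cite{msa}, with the lower bound on the radius set to zero as in the experiments there. The two norms differ from those of~\cite{msa}. The penalty is integrated over time, as in the discrete version~\cite{msxa}, and the trust region is an $L_2$ ball, as in~\cite{blp}. We make no claim for the supremum norms. The index $k$ counts all subproblems, including rejected ones.

\begin{algorithm}
\caption{Successive Convexification (\texttt{SCvx})}\label{alg}
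\begin{algorithmic}
\STATE \textbf{Input} $z^1\in\Z$, $\varDelta^1>0$, $0<\rho_0<\rho_1<\rho_2<1$, $\alpha>1$.
\STATE \textbf{Step 1} Let $\hat z$ be any solution of Problem~\ref{prob:c}.
\STATE \textbf{Step 2} Set $\Delta L^k=J(z^k)-L_{z^k}(\hat z)$, and stop if it is zero. Otherwise set $r^k=(J(z^k)-J(\hat z))/\Delta L^k$.
\STATE \textbf{Step 3} If $r^k\ge\rho_0$, accept: $z^{k+1}=\hat z$. Otherwise reject: $z^{k+1}=z^k$. Let $\varDelta^{k+1}$ be $\varDelta^k/\alpha$ if $r^k<\rho_1$, $\alpha\varDelta^k$ if $r^k\ge\rho_2$, and $\varDelta^k$ otherwise. Increase $k$ and return to Step 1.
\end{algorithmic}
\end{algorithm}

\begin{definition}[\textbf{Complexity}]
The gap at $z$ is $G(z)=J(z)-\min_\Z L_z$. We call $z$ stationary if $G(z)=0$, and let $Y$ be the set of all $y$ that belong to stationary points. Let $\N(\eps)$ be the supremum, over all initial guesses and all choices in Step 1, of the number of subproblems solved before an iterate with $G\le\eps$ appears.
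\end{definition}

A stationary point that satisfies \eqref{eq:dyn} minimizes $C$ over $\Z$ subject to its own linearized dynamics, which is the first order condition for Problem~\ref{prob:nc}. Note that the supremum in $\N(\eps)$ is taken after the random data are drawn. Expectations of suprema are outer expectations; the proofs supply measurable majorants.

\section{CONVERGENCE ANALYSIS}

\subsection{Near-Critical Values}
This subsection is deterministic. As in~\cite{dp}, we measure stationarity through a Moreau envelope. Set
\begin{align*}
R(z)&=\max_{z'\in\Z}\{J(z)-J(z')-\kappa\|y'-y\|^2\},\\
\eta(z)&=\min\{D,\sqrt{2R(z)/\kappa}\}.
\end{align*}
If $R(z)\le\delta$ and $R(z')\le\delta$, then by definition
\begin{equation}\label{eq:values}
|J(z)-J(z')|\le\delta+\kappa\|y-y'\|^2 .
\end{equation}

\begin{lemma}\label{lem:basic}
Let $z\in\Z$ and $\varDelta>0$, and let $\tilde z$ attain the maximum in $R(z)$.

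(i) We have $\|\tilde y-y\|\le\eta(z)$. If $\eta(z)>0$, the predicted change $\Delta L$ at $(z,\varDelta)$ is at least $R(z)\min\{1,\varDelta/\eta(z)\}$.

(ii) If $\eta(z)<D$, then $G(z)\le2\kappa D\eta(z)$.

(iii) If $J(z_1)\le J(z)$ and $\|y_1-y\|\le\varDelta$, then $\eta(z_1)\le\eta(z)+2\varDelta$.

In particular, $z$ is stationary if and only if $R(z)=0$.
\end{lemma}

\begin{proof}
Write $R(z)=\kappa e^2/2$ with $e\ge0$. By strong convexity in $y'$, for all $z'\in\Z$,
\begin{equation}\label{eq:strong}
J(z')+\kappa\|y'-y\|^2\ge J(z)-R(z)+\tfrac\kappa2\|y'-\tilde y\|^2 .
\end{equation}
Taking $z'=z$ gives $\|\tilde y-y\|\le e$, and this distance is also at most $D$. By \eqref{eq:model}, $J(z)-L_z(\tilde z)\ge R(z)$. Convexity of $L_z$ on the segment from $z$ to $\tilde z$ gives (i).

Next, \eqref{eq:model} gives $J(z)-L_z(z')\le R(z)+\frac{3\kappa}2\|y'-y\|^2$. Let $z'$ lie a fraction $s$ of the way from $z$ to a minimizer of $L_z$. Then $sG(z)\le\frac\kappa2(e^2+3s^2D^2)$. Take $s=e/D$, or $s\to0$ if $e=0$, to get (ii).

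For (iii), let $z'\in\Z$ and $d=\|y'-\tilde y\|$. We have $\|y'-y\|^2-\|y'-y_1\|^2\le2(e+d)\varDelta$. So by \eqref{eq:strong},
\begin{align*}
J(z_1)&-J(z')-\kappa\|y'-y_1\|^2\\
&\le\tfrac\kappa2\left(e^2+4(e+d)\varDelta-d^2\right)\le\tfrac\kappa2(e+2\varDelta)^2 .\qedhere
\end{align*}
\end{proof}

Write $J^k,R^k,\eta^k$ for the values at $z^k$, and $n_k$ for the number of steps accepted before succession $k$.

\begin{lemma}\label{lem:decrease}
There is $\theta\in(0,1)$, depending only on $\rho_0,\rho_2,\alpha$ and $\varDelta^1/D$, such that $\varDelta^k\ge\theta\eta^k$ for all $k$, and every accepted step lowers $J$ by at least $\theta R^k$. If $\eta^k>0$, then
\begin{equation}\label{eq:reject}
k-1\le2n_k+\log_\alpha\left(\varDelta^1/(\theta\eta^k)\right).
\end{equation}
\end{lemma}

\begin{proof}
Let $t_k=\eta^k/\varDelta^k$ and $t_*=\max\{\frac1{1-\rho_2},\frac2{\alpha-1}\}$. If $t_k\ge t_*$, then Lemma~\ref{lem:basic}(i) gives $\Delta L^k\ge\frac\kappa2\eta^k\varDelta^k$, and \eqref{eq:model} gives $r^k\ge1-1/t_k\ge\rho_2$. By Lemma~\ref{lem:basic}(iii), $t_{k+1}\le(t_k+2)/\alpha\le t_k$. If $t_k<t_*$, then $t_{k+1}\le\alpha(t_*+2)$. Hence $t_k\le\bar t:=\max\{\alpha(t_*+2),D/\varDelta^1\}$ for all $k$, and $\Delta L^k\ge R^k/\bar t$. Take $\theta=\rho_0/\bar t$. Finally, \eqref{eq:reject} follows from $\theta\eta^k\le\varDelta^k\le\varDelta^1\alpha^{n_k-(k-1-n_k)}$.
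\end{proof}

\begin{definition}[\textbf{Near-Critical Values}]
For $\delta>0$, let $\nu(\delta)$ be the largest number of points of $\Z$ with $R\le\delta$ whose values of $J$ differ pairwise by at least $5\delta$.
\end{definition}

We have $1\le\nu(\delta)\le1+\osc J/(5\delta)$, where $\osc J=\sup_\Z J-\inf_\Z J$.

\begin{lemma}\label{lem:count}
For $0<\eps\le\kappa D^2/2$ and $l_\eps=\lceil2\log_2(2\kappa D^2/\eps)\rceil$,
\[
\N(\eps)\le c\Big(\frac{\osc J}{\kappa D^2}+\sum_{l=0}^{l_\eps}\nu(2^{-l-1}\kappa D^2)\Big),
\]
where $c$ depends only on $\rho_0,\rho_2,\alpha$ and $\varDelta^1/D$.
\end{lemma}

\begin{proof}
While $G(z^k)>\eps$, Lemma~\ref{lem:basic}(ii) gives $\eta^k>\eps/(2\kappa D)$. So either $R^k>\kappa D^2/2$, or $R^k\in(\delta/2,\delta]$ for one of the levels $\delta$ in the sum. At most $2\osc J/(\theta\kappa D^2)$ accepted steps are of the first kind. An accepted step at level $\delta$ lowers $J$ by at least $\theta\delta/2$. Selecting every $\lceil10/\theta\rceil$-th such step gives values at least $5\delta$ apart, so there are at most $\lceil10/\theta\rceil\nu(\delta)$ of them. Now apply \eqref{eq:reject}, whose logarithm is absorbed because $\nu\ge1$.
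\end{proof}

The last preliminary result is the usual passage from an error bound to a linear rate (cf.~\cite{dl}).

\begin{lemma}\label{lem:eb}
Suppose that $Y$ is finite and that, for some $c$,
\begin{equation}\label{eq:eb}
\dist(y,Y)\le c\,\eta(z)\quad\text{for all }z\in\Z .
\end{equation}
Then, in every infinite run, $\eta^k$, $G(z^k)$, $\dist(y^k,Y)$ and $J^k-\lim_jJ^j$ tend to zero geometrically in $k$.
\end{lemma}

\begin{proof}
In an infinite run $\eta^k>0$, so by Lemma~\ref{lem:decrease} every iterate is eventually left by an accepted step. Hence $\theta R^k\le J^k-J^\infty$, where $J^\infty=\lim_jJ^j$. By \eqref{eq:values} there are finitely many stationary values, and by \eqref{eq:eb} one of them is within $c'R^k$ of $J^k$. For large $k$ that value must be $J^\infty$. From then on $J^k-J^\infty\le c'R^k$, and each accepted step multiplies $J^k-J^\infty$ by at most $1-\theta/c'$. Thus $n_k=O(1+\ln(D/\eta^k))$, and by \eqref{eq:reject} the same holds for $k$. So $\eta^k$ decays geometrically, and the other quantities follow.
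\end{proof}

\subsection{Random Initial State}

\begin{theorem}\label{thm:init}
Let Assumption~\ref{as:init} hold, and let $\lambda>\mu e^{c_fT}$, where $c_f$ bounds the operator norm of $f_x$. Then $\E\,\N(\eps)=O(\log(1/\eps))$ as $\eps\to0$. For almost every $x_0$, every run either stops at, or converges geometrically in $L_2$ to, a pair $(x,u)$ that satisfies the dynamics and the maximum principle.
\end{theorem}

\begin{proof}
Until the last paragraph, $c$ denotes constants independent of $x_0$ in the support of its density.

\emph{The shooting map.} Let $u^*(w)$ minimize $\ell(u)+w\cdot u$ over $U$. This map is Lipschitz by strong convexity. Each $a\in\R^n$ splits uniquely as $a=x_T+p_T$ with $p_T\in\partial\varphi(x_T)$, and both parts are 1-Lipschitz in $a$. From $(x_T,p_T)$, solve backward
\begin{equation}\label{eq:ham}
\dot x=f,\quad\dot p=-f_x^{\top}p,\quad u=u^*(f_1^{\top}p).
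\end{equation}
Call the resulting pair $y_a=(x,u)$, and set $X(a)=x(0)$. Since $|p|\le\mu e^{c_fT}$, Gronwall's inequality shows that $X(a)$ and $y_a$ are Lipschitz in $a$. If $X(a)=x_0$, then $y_a\in Y$. Indeed, for the linearization at $y_a$ and any $z'\in\Z$, convexity and integration by parts give $C(z')-C(y_a)\ge\int p\cdot v\,dt\ge-\lambda\int|v|_1dt$.

\emph{Near-stationary points.} We claim that there is $\eta_0\in(0,D)$ such that, whenever $\eta(z)\le\eta_0$, some $a$ in a fixed closed ball satisfies
\begin{equation}\label{eq:shoot}
|X(a)-x_0|+\|y-y_a\|\le c\,\eta(z).
\end{equation}
Take $\tilde z$ as in Lemma~\ref{lem:basic}, and suppose that it violates \eqref{eq:dyn}. For small $s>0$, choose $t_0$ so that the integral over $[t_0,T]$ of the 1-norm of its defect is $s$. On $[t_0,T]$, replace $\tilde x$ by the solution of \eqref{eq:dyn} with the same control. The new pair lies in $\Z$, and the state moves by at most $se^{c_fT}$. So the functional minimized by $\tilde z$ changes by at most
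\[
-\lambda s+(\mu+2\kappa\eta_0\sqrt T)e^{c_fT}s+O(s^2).
\]
For small $\eta_0$ and $s$ this is negative, a contradiction.

Thus $\tilde z$ minimizes $C(z')+\kappa\|y'-y\|^2$ among all solutions of \eqref{eq:dyn} starting at $x_0$. The maximum principle for a free endpoint~\cite[Ch.~6]{vinter} gives $p$ with $p(T)\in\partial\varphi(\tilde x(T))$ and
\begin{align*}
\dot p&=-f_x^{\top}p-2\kappa(\tilde x-x),\\
\tilde u&=u^*\big(f_1^{\top}p+2\kappa(\tilde u-u)\big).
\end{align*}
So $p$ is bounded, and $(\tilde x,p)$ solves \eqref{eq:ham} up to errors of $L_2$ norm at most $c\,\eta(z)$. Gronwall's inequality gives \eqref{eq:shoot} with $a=\tilde x(T)+p(T)$.

\emph{Counting.} Let $e=\sqrt{2\delta/\kappa}\le\eta_0$. Cover the ball by at most $ce^{-n}$ cubes of side $e$, with centers $a_j$. By \eqref{eq:shoot}, each $z$ with $R(z)\le\delta$ has an index $j$ with $|X(a_j)-x_0|+\|y-y_{a_j}\|\le ce$. By \eqref{eq:values}, points with the same index have values within $c\delta$ of each other. Hence
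\[
\nu(\delta)\le c\,\#\{j:|X(a_j)-x_0|\le ce\}.
\]
Each index is counted with probability at most $ce^n$, so $\E\nu(\delta)\le c$. For larger $\delta$ the trivial bound on $\nu$ suffices. Lemma~\ref{lem:count} gives the first assertion.

\emph{Linear rate.} By Rademacher's theorem and the area formula~\cite{eg}, for almost every $x_0$ the Lipschitz map $X$ has an invertible derivative at every root of $X(a)=x_0$. The roots in the ball are then finite in number, and on the ball the distance to them is at most a constant times $|X(a)-x_0|$. With \eqref{eq:shoot}, this shows that $Y$ is the finite set of the corresponding $y_a$ and that \eqref{eq:eb} holds. So Lemma~\ref{lem:eb} applies. Strong convexity of $\ell$ gives $\|u^{k+1}-u^k\|^2\le c\,\Delta L^k\le c\,G(z^k)\to0$. Distinct points of $Y$ have distinct controls, so the nearest one is eventually constant.
\end{proof}

\subsection{A Dimension-Free Sard Theorem}
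From now on Assumption~\ref{as:noise} holds. There is no longer a Lipschitz system like \eqref{eq:ham}, and we work with $J$ directly.

Let $\Omega$ be the space of continuous paths in $\R^q$ starting at $0$, with the uniform norm and Wiener measure $\gamma$. Identify $h\in H=L_2[0,T]^q$ with the path $\int_0^{\cdot}h\in\Omega$. Let $\mathcal K\subset H$ be the compact convex set of all $y$ with $y(0)=0$ and $V$-Lipschitz components. For $w\in\Omega$ and $y\in\mathcal K$, the pairing $\langle w,y\rangle=\int y\cdot dw$ extends the inner product of $H$, and
\[
|\langle w,y\rangle|\le|w|_*:=V\int_0^T|w(T)-w(t)|_1\,dt .
\]

Let $H_N\subset H$ be the step functions on $N$ equal intervals, and $\Pi_N$ the orthogonal projection onto $H_N$. On $\Omega$ it acts as piecewise linear interpolation. Write $w_N=\Pi_Nw$ and $w^\perp=w-w_N$. Then $\xi_N$ is a standard Gaussian vector in $H_N$, independent of $\xi^\perp$, and $w^\perp\to0$ in $\Omega$ as $N\to\infty$. Let $\phi_s$ be the centered Gaussian density on $H_N$ with covariance $s^2I$. Finally, set $b=3\kappa/\sigma$ and
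\begin{equation}\label{eq:W}
\W=\exp\left(qT\,(4\lambda MV/\sigma)^{2/3}\right).
\end{equation}

\begin{lemma}\label{lem:wills}
For every $N$,
\[
\int_{H_N}\sup_{y\in\mathcal K}\phi_1(h-b\Pi_Ny)\,dh\le\W .
\]
\end{lemma}

\begin{proof}
The integral factors over components, so let $q=1$. We use two known formulas. For a convex body $F$ with intrinsic volumes $V_j(F)$, Hadwiger's formula (see~\cite[Thm.~2.1]{mourtada}) reads
\[
\int\sup_{a\in F}\phi_1(h-a)\,dh=\sum_j(2\pi)^{-j/2}V_j(F).
\]
For $F=\{a\in\R^N:a_1,a_2-a_1,\dots,a_N-a_{N-1}\in[0,1]\}$, \cite[Thm.~1.13]{kz} gives $V_j(F)=\sum\sqrt{d_1\cdots d_j}$, summed over positive integers with $d_1+\dots+d_j\le N$.

Let $\tau=T/N$. In orthonormal coordinates, $b\Pi_N\mathcal K$ lies in a translate of $2bV\tau^{3/2}F$. We have $\tau^{3/2}\sqrt d\le\frac32\int_{(d-1)\tau}^{d\tau}\sqrt s\,ds$. Dirichlet's integral over the simplex therefore bounds the $j$-th term of the sum by
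\[
\frac{\big(3bV\,\Gamma(\frac32)\,T^{3/2}/\sqrt{2\pi}\big)^j}{\Gamma(\frac{3j}2+1)}\le\frac{\chi^{3j/2}}{\Gamma(\frac{3j}2+1)},
\]
where $\chi=T(4\kappa V/\sigma)^{2/3}$. Let $\pi_a$ be the probability that a Gamma variable of shape $a$ is at most $\chi$, with $\pi_0=1$. It is nonincreasing in $a$, and $\chi^a/\Gamma(a+1)=e^\chi(\pi_a-\pi_{a+1})$. Hence the sum is at most $e^\chi$.
\end{proof}

Write $J=J_0-\sigma\langle\xi,y\rangle$, with $J_0$ deterministic. For $w\in\Omega$ define
\[
g(w)=\max_{z\in\Z}\Big\{\langle w,y\rangle-\tfrac1\sigma\big(J_0(z)+\tfrac{3\kappa}2\|y\|^2\big)\Big\}.
\]
By strong convexity, all maximizers have the same $y$, which we denote by $P(w)$, and
\[
\tfrac{2\kappa}\sigma\|P(w)-P(w')\|^2\le\langle w-w',P(w)-P(w')\rangle .
\]
So $P$ is continuous on $\Omega$, and Lipschitz along $H$ with constant $c_P=\sigma/(2\kappa)$. It is the gradient of $g$ along $H$.

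For $a\in H$, let $z^+$ minimize $J+\frac{3\kappa}2\|y-a\|^2$. Then $y^+=P(\xi+ba)$. Put $\Psi(a)=a-y^+$.

\begin{lemma}\label{lem:prox}
For all $a\in H$ and $z\in\Z$,
\begin{align}
\|\Psi(a)\|^2&\le\|a-y\|^2+\tfrac2{3\kappa}R(z),\label{eq:key}\\
R(z^+)&\le\tfrac{9\kappa}2\|\Psi(a)\|^2.\label{eq:key2}
\end{align}
In particular, $Y$ is the zero set of $\Psi$.
\end{lemma}

\begin{proof}
Strong convexity gives
\begin{align*}
J(z)+\tfrac{3\kappa}2\|y-a\|^2\ge{}&J(z^+)+\kappa\|y-y^+\|^2\\&+\tfrac{3\kappa}2\|\Psi(a)\|^2 .
\end{align*}
The first two terms on the right add up to at least $J(z)-R(z)$, which proves \eqref{eq:key}. With $d=\|y-y^+\|$ and $\|y-a\|\le d+\|\Psi(a)\|$, the same inequality gives $J(z^+)-J(z)-\kappa d^2\le3\kappa\|\Psi(a)\|d-\frac\kappa2d^2$. Maximizing over $d$ proves \eqref{eq:key2}.
\end{proof}

The coefficient of $\|a-y\|^2$ in \eqref{eq:key} is exactly one. A larger coefficient would cost a factor exponential in $N$ in the next lemma, which is the central step. For $s>0$ define
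\begin{equation}\label{eq:Z}
Z_s=\liminf_{N\to\infty}\int_{H_N}\phi_s\big(h-b\Pi_NP(\xi+h)\big)\,dh .
\end{equation}

\begin{lemma}\label{lem:Z}
We have $\E Z_s\le\W$. If $z_1,\dots,z_l$ satisfy $R(z_i)\le\delta$, then
\begin{equation}\label{eq:Zlow}
Z_s\ge e^{-3\kappa\delta/(\sigma s)^2}\Big(l-\sum_{i<j}e^{-b^2\|y_i-y_j\|^2/(8s^2)}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Substitute $h'=\xi_N+h$ in the integral in \eqref{eq:Z}, and average over $\xi_N$ with $\xi^\perp$ fixed. With $\rho=(1+s^2)^{-1/2}$, the result is
\begin{align}
&\int\phi_{1/\rho}\big(h'-b\Pi_NP(h'+\xi^\perp)\big)\,dh'\nonumber\\
&\qquad\le\int\sup_{y\in\mathcal K}\phi_1(h''-b\Pi_Ny)\,dh'',\label{eq:avg}
\end{align}
where $h''=\rho h'$ and we used $\rho\mathcal K\subset\mathcal K$. Lemma~\ref{lem:wills} and Fatou's lemma give $\E Z_s\le\W$.

For $h\in H_N$, apply \eqref{eq:key} with $a=h/b$ and $z=z_i$:
\begin{align}
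\|h-b\Pi_NP(\xi+h)\|^2\le{}&\|h-b\Pi_Ny_i\|^2+6\kappa\delta/\sigma^2\nonumber\\
&+b^2\|y_i-\Pi_Ny_i\|^2.\label{eq:point}
\end{align}
The last term tends to zero. So, up to a factor tending to $e^{-3\kappa\delta/(\sigma s)^2}$, the integrand in \eqref{eq:Z} is at least $\max_i\psi_i$, where $\psi_i=\phi_s(\cdot-b\Pi_Ny_i)$. Now
\[
\max_i\psi_i\ge\sum_i\psi_i-\sum_{i<j}\sqrt{\psi_i\psi_j},
\]
and $\int\sqrt{\psi_i\psi_j}=\exp(-b^2\|\Pi_N(y_i-y_j)\|^2/(8s^2))$. Integrating and letting $N\to\infty$ gives \eqref{eq:Zlow}.
\end{proof}

The main complexity bound follows.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:noise}, $\E\nu(\delta)\le4\W$ for every $\delta>0$, with $\W$ as in \eqref{eq:W}. For $0<\eps\le\kappa D^2/2$,
\[
\E\,\N(\eps)\le c\Big(\frac{\osc J_0+2\sigma qVT^{3/2}}{\kappa D^2}+\W\ln\frac{\kappa D^2}\eps\Big),
\]
where $c$ depends only on $\rho_0,\rho_2,\alpha$ and $\varDelta^1/D$.
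\end{theorem}

\begin{proof}
Take $\nu(\delta)$ points as in its definition, ordered by their values. By \eqref{eq:values},
\[
\kappa\|y_i-y_j\|^2\ge(5|i-j|-1)\delta\ge4|i-j|\delta .
\]
With $s^2=3\kappa\delta/\sigma^2$, inequality \eqref{eq:Zlow} gives
\[
Z_s\ge e^{-1}\nu(\delta)\Big(1-\sum_{d\ge1}e^{-3d/2}\Big)\ge\frac{\nu(\delta)}4 .
\]
Hence $\E\nu(\delta)\le4\W$. Also $\osc J\le\osc J_0+2\sigma|\xi|_*$ and $\E|\xi|_*\le qVT^{3/2}$. Take expectations in Lemma~\ref{lem:count}.
\end{proof}

\begin{remark}
The proof uses only convexity, \eqref{eq:model} and the bound on the increments of $y$. It therefore applies, with the same $\W$, to the Euler transcription on any uniform mesh. There $y\in H_N$, and no limit is needed in \eqref{eq:Z}.
\end{remark}

\subsection{Non-Degeneracy and Linear Convergence}
To obtain \eqref{eq:eb}, we differentiate $\Psi$ at its zeros. Rademacher's theorem yields only directional derivatives in infinite dimensions, and these are not enough. The next lemma gives Fr\'echet derivatives. It uses the principle that Gaussian width controls the trace of a Hessian, which appears in~\cite{eldan}.

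\begin{lemma}\label{lem:diff}
For $\gamma$-almost every $w$ there is a compact operator $K$ on $H$ such that $P(w+h)=P(w)+Kh+o(\|h\|)$ as $h\to0$ in $H$.
\end{lemma}

\begin{proof}
Let $N$ run through the powers of two. The function $g$ is convex and 1-Lipschitz for $|\cdot|_*$. For $v\in\Omega$ put
\[
\Lambda_w(v)=g(w+v)-g(w)-\langle v,P(w)\rangle .
\]
It is convex and nonnegative, and $\Lambda_w(h)\le c_P\|h\|^2/2$ on $H$. Let $\omega_N(w)$ be the supremum of $\Lambda_w(h)/\|h\|^2$ over $h\perp H_N$ with $0<\|h\|\le\frac12$.

\emph{High frequencies.} We show that $\omega_N\to0$ almost surely. Let $\zeta$ be an independent Brownian motion. The Ornstein--Uhlenbeck semigroup
\[
(S_t\psi)(w)=\E\,\psi(w_N+e^{-t}w^\perp+s\zeta^\perp),\quad s^2=1-e^{-2t},
\]
preserves $\gamma$. For $g_t=(S_tg-g)/t$, the Lipschitz property gives
\begin{equation}\label{eq:ou}
\big|g_t(w)-t^{-1}\E\Lambda_w(s\zeta^\perp)\big|\le|w^\perp|_* .
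\end{equation}
Thus $g_t\ge-|w^\perp|_*$. Since $g_t$ has mean zero, $\int|g_t|\,d\gamma\le2e_N$, where $e_N=\E|\xi^\perp|_*\to0$.

Hopf's maximal inequality~\cite[Sec.~VIII.6]{ds} states that, for a Markov operator $S$ preserving $\gamma$ and $a>0$,
\[
\gamma\Big(\sup_j\frac1j\sum_{i=0}^{j-1}S^i\psi>a\Big)\le\frac1a\int|\psi|\,d\gamma .
\]
Apply it to $g_{j\tau}=\frac1j\sum_{i<j}S_\tau^ig_\tau$, and let $\tau\to0$ through powers of two. By continuity in $t$, $\gamma(\sup_tg_t>a)\le2e_N/a$.

Let $h\perp H_N$ with $\|h\|=s\le\frac12$, so that the corresponding $t$ is at most $s^2$. The variable $\zeta_1=s^{-1}\int h\cdot d\zeta$ is standard normal, and $\E[s\zeta^\perp\mid\zeta_1]=\zeta_1h$. Jensen's inequality and $\Pr(\zeta_1\ge1)>1/7$ give
\[
\E\Lambda_w(s\zeta^\perp)\ge\E\Lambda_w(\zeta_1h)\ge\Lambda_w(h)/7 .
\]
By \eqref{eq:ou}, $\omega_N\le7(\sup_tg_t+|w^\perp|_*)$. So $\omega_N\to0$ in probability, and almost surely because it is nonincreasing in $N$.

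\emph{Low frequencies.} By the theorems of Rademacher and Fubini, for almost every $w$ and every $N$ there is a quadratic form $Q_N$ with $\Lambda_w(h)=Q_N(h)+o(\|h\|^2)$ on $H_N$. Split $h\in H$ as $h_1+h_2$ with $h_1=\Pi_Nh$. For $0<\beta\le\frac12$, convexity gives
\begin{align*}
\Lambda_w(h)&\le(1-\beta)\Lambda_w\big(\tfrac{h_1}{1-\beta}\big)+\beta\Lambda_w\big(\tfrac{h_2}\beta\big),\\
\Lambda_w((1-\beta)h_1)&\le(1-\beta)\Lambda_w(h)+\beta\Lambda_w\big(\tfrac{\beta-1}\beta h_2\big).
\end{align*}
Therefore
\[
\limsup_{h\to0}\frac{|\Lambda_w(h)-Q_N(\Pi_Nh)|}{\|h\|^2}\le c_P\beta+\frac{\omega_N(w)}\beta .
\]
The right side can be made to tend to zero as $N\to\infty$. So the finite rank forms $Q_N\circ\Pi_N$ converge in norm to $\frac12\langle Kh,h\rangle$, with $K$ compact and self-adjoint, and $\Lambda_w(h)=\frac12\langle Kh,h\rangle+o(\|h\|^2)$.

Finally, fix $\beta>0$ and let $\|h'\|=\beta\|h\|$. By convexity,
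\begin{align*}
\langle P(w+h)&-P(w),h'\rangle\le\Lambda_w(h+h')-\Lambda_w(h)\\
&\le\langle Kh,h'\rangle+\tfrac12c_P\beta^2\|h\|^2+o(\|h\|^2).
\end{align*}
Maximizing over $h'$ gives $\|P(w+h)-P(w)-Kh\|\le(\frac12c_P\beta+o(1))\|h\|$, and $\beta$ is arbitrary.
\end{proof}

We need this derivative at the points $\xi+by$ with $y\in Y$, which depend on $\xi$.

\begin{lemma}\label{lem:null}
If $\gamma(E)=0$, then almost surely $\xi+by\notin E$ for all $y\in Y$.
\end{lemma}

\begin{proof}
Let $O\supset E$ be open. Define $Z^O_s$ as in \eqref{eq:Z}, with the extra factor $\mathbf 1_O(\rho(\xi_N+h)+\xi^\perp)$ in the integrand, where $\rho=(1+s^2)^{-1/2}$. In \eqref{eq:avg} this factor becomes $\mathbf 1_O(h''+\xi^\perp)$. Moreover $\phi_1(h''-b\Pi_Ny)\le e^{b|h''|_*}\phi_1(h'')$. Hence
\[
\E Z^O_s\le\sup_N\E\big[\mathbf 1_O(\xi)e^{b|\xi_N|_*}\big]\le c\,\gamma(O)^{1/2}.
\]
The constant is independent of $s$ and $O$, because $|\xi_N|_*\le2VT\max_t|\xi(t)|_1$, which has all exponential moments.

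Suppose that $y\in Y$ and $\xi+by\in O$. By \eqref{eq:point} with $\delta=0$, for an independent Brownian motion $\zeta$,
\[
Z^O_s\ge\liminf_N\Pr\nolimits_\zeta\big(\rho\,\Pi_N(\xi+by+s\zeta)+\xi^\perp\in O\big).
\]
Since $O$ is open, this is at least $\Pr_\zeta(\rho(\xi+by+s\zeta)\in O)$, which tends to $1$ as $s\to0$. By Fatou's lemma, such a $y$ exists with probability at most $c\,\gamma(O)^{1/2}$. By outer regularity, $\gamma(O)$ can be made arbitrarily small.
\end{proof}

\begin{theorem}\label{thm:linear}
Under Assumption~\ref{as:noise}, $\E\,\#Y\le\W$. Almost surely, $\Psi$ has an invertible Fr\'echet derivative at every point of $Y$, the error bound \eqref{eq:eb} holds, and distinct points of $Y$ have distinct values of $J$. On this event every run, from any initial guess, either stops at a stationary point, or satisfies $y^k\to\bar y\in Y$ and $G(z^k)\to0$ geometrically. In the latter case every weak limit point of $z^k$ is stationary.
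\end{theorem}

\begin{proof}
Let $Z_0=\liminf_{j\to\infty}Z_{1/j}$. Then $\E Z_0\le\W$, and \eqref{eq:Zlow} with $\delta=0$ gives $\#Y\le Z_0$. Weak convergence in $\Z$ implies uniform convergence of $y$, so $J$ is weakly lower semicontinuous. It attains its minimum, and $Y$ is nonempty.

\emph{Non-degeneracy.} By Lemmas~\ref{lem:diff} and~\ref{lem:null}, almost surely $\Psi$ has a derivative $I-bK$, with $K$ compact, at every $\bar y\in Y$. Suppose that it is not invertible. By the Fredholm alternative, its kernel contains a unit vector $e$. Fix $l$, and set $a_i=\bar y+4i(s/b)e$ for $1\le i\le l$. Then $\Psi(a_i)=o(s)$ as $s\to0$. So the corresponding points $z_i^+$ satisfy $y_i^+=a_i+o(s)$ and, by \eqref{eq:key2}, $R(z_i^+)=o(s^2)$. From \eqref{eq:Zlow},
\[
Z_0\ge l-\sum_{i<j}e^{-2(i-j)^2}\ge l/2 .
\]
As $l$ is arbitrary, $Z_0=\infty$, which has probability zero.

Near the finite set $Y$ we thus have $\dist(y,Y)\le c\|\Psi(y)\|$. By compactness this holds on all of $\mathcal K$, with a larger $c$. Taking $a=y$ in \eqref{eq:key}, and using $\dist(y,Y)\le D$, gives \eqref{eq:eb}. Let $\Omega_0$ be a Borel set of full measure on which all this holds.

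\emph{Distinct values.} Fix $e\in H$. Let $E_e$ be the set of paths $w$ for which, with $\xi=w$, two stationary points have equal values and $\langle e,y-y'\rangle\ge1$. By \eqref{eq:model} and Lemma~\ref{lem:basic}, $z$ is stationary if and only if
\begin{equation}\label{eq:stat}
J(z)\le J(z')+\tfrac\kappa2\|y'-y\|^2\quad\text{for all }z'\in\Z .
\end{equation}
This condition passes to weak limits of $z$ as the path converges. Taking $z'$ to be the limit shows that the values converge too. So $E_e$ is closed.

Let $w\in\Omega_0$, and let $z$ be stationary for $w+te$. By \eqref{eq:stat}, $R(z)=O(t^2)$ for the path $w$. By \eqref{eq:eb} and \eqref{eq:values}, there is a stationary $\bar z$ for $w$ with $y=\bar y+O(t)$, and the value of $z$ for the path $w+te$ is
\[
J(\bar z)-\sigma t\langle e,\bar y\rangle+O(t^2),
\]
where $J$ refers to $w$. Two such points with $\langle e,y-y'\rangle\ge1$ have $\langle e,\bar y-\bar y'\rangle\ge\frac12$ for small $t$. Since $Y$ is finite, their values differ for all small $t\ne0$. Therefore $E_e\cap\Omega_0$ meets every line parallel to $e$ in a countable set, and $\gamma(E_e)=0$ by Fubini's theorem. Letting $e$ range over a countable dense subset of $H$ excludes all ties.

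\emph{Convergence.} Apply Lemma~\ref{lem:eb}. For large $k$, the point of $Y$ nearest to $y^k$ has the value $J^\infty$, so it does not depend on $k$. Weak limit points are stationary because $R^k\to0$ and $J$ is weakly lower semicontinuous.
\end{proof}

\begin{remark}
Theorems~\ref{thm:main} and~\ref{thm:linear} hold for every $\lambda$, and even for infeasible problems. As in~\cite{msa}, they concern stationarity of the penalized cost. They do not assert that the virtual control vanishes in the limit, or that the limit is a global minimum.
\end{remark}

\section{EXAMPLES AND LOWER BOUNDS}

This section tests the bounds on a family for which the iterates can be followed exactly. Take $T=V=M=q=1$, $\lambda=2$, $y=x_1$, and
\[
\dot x_1=u,\qquad\dot x_2=-x_1^2/2 .
\]
Divide $[0,1]$ into $N+1$ equal intervals, and let $e_0,\dots,e_N$ be the symmetric tent functions on them, normalized in $L_2$. Put $\bar a=(12(N+1)^3)^{-1/2}$, so that $\bar ae_i$ has slopes $\pm1$. Define $\Z$ by
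\begin{gather*}
x_1=\sum_ia_ie_i,\quad|a_i|\le\bar a,\quad u=\dot x_1,\\
x_2(0)=0,\quad|\dot x_2|\le1,
\end{gather*}
and let $C_0=x_2(1)+Q(a)$ with $Q$ convex. The variables $\xi_i=\int e_i\,d\xi$ are independent standard normals.

For fixed $a$, the model $L_{z^k}$ is smallest when $v=0$. This is because $\lambda>1$ and the linearized right side for $\dot x_2$ has modulus less than $1$. Up to a constant, Problem~\ref{prob:c} therefore minimizes
\[
m_k(a)=Q(a)-\sum_i(a_i^k+\sigma\xi_i)a_i
\]
over the box, subject to $|a-a^k|\le\varDelta^k$. Also $G(z^k)\ge m_k(a^k)-\min m_k$, with the minimum taken over the box.

First, the noise cannot be dropped. Take $\sigma=0$, $N=0$, $Q=a^2/2+a^4/4$ and $a^1=\bar a$. The minimizer $\hat a$ of $m_k$ solves $\hat a+\hat a^3=a^k$, so $a^k\ge a^{k+1}\ge a^k-(a^k)^3$. Hence $a^k\ge ck^{-1/2}$ and $G(z^k)\ge\hat a^6/2\ge c'k^{-3}$. Thus $\N(\eps)$ is at least of order $\eps^{-1/3}$.

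With noise, Theorem~\ref{thm:main} holds for this family with $\W=\exp(4\sigma^{-2/3})$. This is sharp up to the constant in the exponent.

\begin{theorem}\label{thm:lower}
For each $\sigma\in(0,0.01]$ there are $N$ and $Q$ such that, for any parameters of Algorithm~\ref{alg},
\[
\liminf_{\eps\to0}\frac{\E\,\N(\eps)}{\ln(1/\eps)}\ge\frac18\exp\Big(\frac{\sigma^{-2/3}}{15}\Big).
\]
\end{theorem}

\begin{proof}
Let $N+1=\lfloor(28\sigma)^{-2/3}\rfloor\ge2$, so that $\sigma\le\bar a/8$. Set $\beta=2^{-N}$ and
\[
Q(a)=\frac{1+\beta}2\big(a_0-s(a)\big)^2,\quad s(a)=\frac14\sum_{i=1}^N2^{-i}a_i .
\]
With probability at least $0.95^{N+1}$ we have $|\xi_i|\le2$, and hence $|\sigma\xi_i|\le\bar a/4$, for all $i$. We work on this event.

For $i\ge1$ choose $a_i^1=\pm\bar a$ such that $s=s(a^1)$ is within $\beta\bar a/4$ of $-\sigma\xi_0/(1+\beta)$. Then $a^*=((1+\beta)s+\sigma\xi_0)/\beta$ satisfies $|a^*|\le\bar a/2$. Start from $a_0^1=a^*+\bar a/2$.

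For $i\ge1$ we have $|\partial Q/\partial a_i|\le5\bar a/16$ on the box. So if $a_i^k=\pm\bar a$, then $\partial m_k/\partial a_i$ has the sign of $-a^k_i$ on the whole box. Resetting $a_i$ to $a_i^k$ lowers both $m_k$ and the distance to $a^k$. Thus these coordinates never move.

Let $d_k=a_0^k-a^*$. In the remaining coordinate, $m_k$ is a quadratic with minimizer $a^*+d_k/(1+\beta)$. Whatever the radius, and whether or not the step is accepted, $d_k/(1+\beta)\le d_{k+1}\le d_k$. Consequently
\[
G(z^k)\ge\frac{\beta^2d_k^2}{2(1+\beta)}\ge\frac{\beta^2\bar a^2}{16}\,e^{-2\beta(k-1)},
\]
and $\N(\eps)\ge2^{N-1}\ln(\beta^2\bar a^2/(16\eps))$. The lower limit is therefore at least $0.95^{N+1}2^{N-1}=1.9^{N+1}/4$. The claim follows from $28^{-2/3}\ln1.9>1/15$.
\end{proof}

\section{CONCLUSIONS}

We have shown that, under either of two kinds of randomness, successive convexification reaches $\eps$-stationarity in continuous time after an expected $O(\log(1/\eps))$ convex subproblems, from the worst initial guess. The error bound that local theory has to assume holds with probability one. Under white noise this is true for general convex state and control constraints, whatever the structure of the arcs.

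The constant is large when the noise is small, so the bound does not give a practical iteration budget. Theorem~\ref{thm:lower} shows that this is unavoidable when the initial guess may depend on the noise. Whether a fixed initial guess admits a smaller constant remains open.

\end{document}
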